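# Causal Discovery with Latent Confounders Based on a Single Cumulant Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Cumulant methods for causal discovery with latent confounders work at a chosen order, and they miss every source whose cumulant of that order is zero. Each non-Gaussian source has infinitely many nonzero cumulants, so the usual remedy is to change the order. We ask whether some order always suits all the sources at once. The answer is no: any number of latent confounders can have, at each order, exactly the cumulants of a One-Latent-Component structure. We then determine how light the tails must be to prevent this. If $d$ non-Gaussian sources have tails at most $\exp(-x(\log x)^{\alpha-o(1)})$, where $0<\alpha\le1$, then at some order at least $\lceil\alpha d\rceil$ of them have nonzero cumulants, and this is best possible. In particular, some single cumulant tensor is guaranteed to identify the overcomplete mixing matrix if and only if $\alpha>1-1/d$. These results follow from a convex-hull condition that decides exactly which groups of sources can be kept from ever appearing together.

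## 1. Introduction

In a linear non-Gaussian causal model with latent confounders, the observed variables are mixtures of independent sources, and learning the model reduces to overcomplete independent component analysis (OICA) (Hoyer et al., 2008). Higher-order cumulants turn this problem into algebra. In this paper, we study whether non-Gaussianity is enough for that algebra to work at some order.

Cai et al. (2023) solve OICA in closed form when two variables share one latent component, which they call the One-Latent-Component structure. They use order four, and note that another order can be used if a fourth cumulant vanishes. For one latent component, this is justified by the theorem of Marcinkiewicz (1939). Later methods treat several components together. They decompose one cumulant tensor (Wang & Seigal, 2024; Nath & Yuan, 2026), or test the rank of a matrix built from consecutive orders (Schkoda et al., 2024; Cai & Hara, 2026). Their guarantees assume that the relevant source cumulants are nonzero or generic.

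This leaves a basic question: *do finitely many non-Gaussian sources always share an order at which none of their cumulants vanishes?* If they did, the extra assumption would only be a matter of choosing the order. We show that they need not, and that the answer depends on the tails in an exact way. The transition takes place between exponential tails and Poisson tails.

The closest earlier results that we know concern one distribution at a time. Ostrovskii (1962) extended Marcinkiewicz's theorem to a growth condition, and Eremenko & Fryntov (2021) proved a stable version. Fryntov (1988) characterized the Gaussian law by gaps in its cumulant sequence. We could not consult that text, so overlap with our single-source statements is possible. Chen et al. (2019) bounded the gaps between nonzero cumulants of a bounded variable. Bounds on gaps do not by themselves give a common order, as Example 1 below shows.

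Section 2 treats specific cases in which zeros and poles decide the question. Section 3 gives the general characterization, and Section 4 applies it to latent variable models. Section 5 discusses limitations and Section 6 concludes. The proofs are in the Appendix.

## 2. Common Orders in Specific Cases

We consider the model
$$\mathbf X=\mathbf A\mathbf S,\tag{1}$$
where $S_1,\dots,S_d$ are independent, zero-mean and non-Gaussian, with all moments finite. Constants count as Gaussian. The columns $\mathbf A_i$ are nonzero and pairwise non-collinear. In a causal model, the sources are the latent confounders and the noises.

Write $\kappa_k(S)$ for the $k$-th cumulant, $M_S(z)=\mathbb E e^{zS}$, and $[d]=\{1,\dots,d\}$. The order-$k$ cumulant tensor of $\mathbf X$ is
$$\mathcal C^{(k)}=\sum_{i=1}^d\kappa_k(S_i)\,\mathbf A_i^{\otimes k}.\tag{2}$$

**Definition 2.1 (Visible set).** For $k\ge3$, the source $S_i$ is *visible* at order $k$ if $\kappa_k(S_i)\neq0$. The visible set is $V_k=\{i:\kappa_k(S_i)\ne0\}$. We call $k$ a *common order* if $V_k=[d]$.

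The word "visible" follows Nath & Yuan (2026). Even two elementary sources may have no common order.

**Example 1.** Let
$$M_{S_1}(z)=\Big(1+\frac{z^4}{8}\Big)e^{z^2/2},\qquad M_{S_2}(z)=\frac{1+z^2}{1-z^2}\,e^{z^2}.$$
The first is the transform of the standard normal density times $1+(x^4-6x^2+3)/8$, which is positive. The second is the transform of $2\mathbb E g(x-Y)-g(x)$, where $g$ is the $N(0,2)$ density and $Y$ has density $e^{-|y|}/2$. This is positive too, because Jensen's inequality gives $\mathbb E g(x-Y)\ge e^{-1/2}g(x)$.

Taking logarithms shows that $S_1$ is visible exactly when $k\equiv0\pmod 4$, and $S_2$ exactly when $k\equiv2\pmod4$.

The first law is a Gram–Charlier law, whose cumulant pattern is also noted by Xiao et al. (2026). The second satisfies the relation $M(z)M(iz)=1$ from van Dantzig's problem (Lukacs, 1968). For laws of this kind, nothing worse can happen.

**Theorem 2.2.** *Suppose each $M_{S_i}$ is finite near $0$ and extends to a meromorphic function on $\mathbb C$ with at least one zero or pole. Then $V_k\cup V_{k+2}=[d]$ for a set of even $k$ of positive lower density. If all the $M_{S_i}$ are entire, then $V_k=[d]$ on such a set.*

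The first statement covers Laplace, exponential and logistic sources. The second covers all bounded or sub-Gaussian sources, by Hadamard's factorization theorem. The hard case is that of entire $M_S$ with no zeros, where no singularity controls the cumulants.

## 3. Common Orders under a Tail Condition

We first introduce a scale of tails. We then describe the visible orders of one source, and finally combine several sources.

### 3.1. Light-Tailed Sources

**Definition 3.1 ($\alpha$-light source).** Let $0<\alpha\le1$. A variable $S$ is *$\alpha$-light* if, for every $\beta<\alpha$,
$$\mathbb P(|S|>x)\le\exp\big(-x(\log x)^\beta\big)\quad\text{for all large }x.$$

Bounded, sub-Gaussian and Poisson variables are $1$-light, as are variables with tails $\exp(-x^{1+\epsilon})$. Exponential tails lie just outside the scale, at $\alpha=0$. Every $\alpha$-light source has entire $M_S$.

### 3.2. Visible Orders of One Source

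#### 3.2.1. Bound their density

Call $w:\mathbb N\to[0,1]$ a *weight* if it vanishes at odd integers and its mean $\bar w=\lim_N N^{-1}\sum_{k\le N}w(k)$ exists and is positive. Let $\mathbb P^w_N$ be the probability distribution on $\{1,\dots,N\}$ proportional to $w(k)/k$.

**Theorem 3.2.** *Let $S$ be non-Gaussian and $\alpha$-light, and suppose $M_S$ has no zeros. Then, for every weight $w$,*
$$\liminf_{N\to\infty}\mathbb P_N^w\{k:\kappa_k(S)\ne0\}\ge\alpha .$$

Links between the growth of an entire function and the logarithmic density of its nonzero coefficients are classical (Macintyre, 1952). What matters here is that the bound holds for every weight. We can therefore choose $w$ to live on the orders that Theorem 2.2 supplies for the other sources.

#### 3.2.2. Prescribe their location

The density $\alpha$ is optimal. Moreover, the visible orders can be confined to any widely separated blocks of that density.

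**Theorem 3.3.** *Let $1\le a_1<b_1<a_2<b_2<\cdots$ satisfy $a_j/b_{j-1}\to\infty$. Put $U=\bigcup_j(a_j,b_j]$, and suppose*
$$\liminf_{N\to\infty}\frac1{\log N}\int_{U\cap[1,N]}\frac{dt}{t}\ge\alpha>0 .$$
*Then there is a non-Gaussian $\alpha$-light variable $S$ with $\kappa_k(S)=0$ for every $k\ge3$ outside $U$. It can be taken symmetric, with unit variance and a smooth positive density.*

The construction starts from a Gaussian plus a compound Poisson variable whose jumps have widely separated sizes. Small signed corrections to the jump measure cancel the unwanted cumulants exactly. A saddle-point estimate then shows that the density is positive. Laws with signed jump measures are known as quasi-infinitely divisible (Lindner et al., 2018).

### 3.3. From One Source to Multiple Sources

Let $\mathcal F$ be a nonempty family of subsets of $[d]$ that is closed under taking subsets. It lists the groups of sources that are allowed to be visible together.

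**Definition 3.4 (Convex-hull condition).** A vector $\boldsymbol\alpha\in(0,1]^d$ satisfies the *convex-hull condition* for $\mathcal F$ if it is a convex combination of the indicator vectors $\mathbf 1_F$, $F\in\mathcal F$.

**Theorem 3.5.** *There exist non-Gaussian sources $S_1,\dots,S_d$, with each $S_i$ being $\alpha_i$-light, such that $V_k\in\mathcal F$ for every $k\ge3$ if and only if $\boldsymbol\alpha$ satisfies the convex-hull condition for $\mathcal F$. More precisely:*

1. *If the condition fails, then for all non-Gaussian sources with these tails, the even $k$ with $V_k\notin\mathcal F$ have positive lower logarithmic density.*
2. *If it holds, then for any $\lambda\ge1$ the sources can be chosen so that $\bigcup_{k\le l\le\lambda k}V_l\in\mathcal F$ for every $k\ge3$. They can be taken symmetric, with unit variances and smooth positive densities.*

Intuitively, source $i$ needs a share $\alpha_i$ of the orders on a logarithmic scale. The sources can avoid one another exactly when these shares can be scheduled.

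## 4. Consequences for Causal Discovery

### 4.1. Identification from One Tensor

**Corollary 4.1.** *Consider model (1).*

1. *If all sources are $\alpha$-light, then $|V_k|\ge\lceil\alpha d\rceil$ for infinitely many $k$. For some $\alpha$-light sources, $|V_k|\le\lceil\alpha d\rceil$ for all $k\ge3$.*
2. *If each $S_i$ is $\alpha_i$-light and $\sum_i(1-\alpha_i)<1$, then for infinitely many $k$, (2) has $d$ nonzero terms and is the unique shortest symmetric decomposition of $\mathcal C^{(k)}$. This tensor therefore determines $d$, and determines $\mathbf A$ up to permutation and scaling of columns.*
3. *If $\sum_i(1-\alpha_i)\ge1$, there are $\alpha_i$-light sources for which, at every order $k\ge3$, some column of $\mathbf A$ is absent from (2).*

Part 2 needs no genericity of the sources or of the mixing matrix. When one order is not enough, we can count how many are needed.

**Corollary 4.2.** *Fix $0<\alpha<1$. Let $t(d)$ be the least $t$ such that any $d$ non-Gaussian $\alpha$-light sources admit orders $k_1,\dots,k_t\ge3$ with $V_{k_1}\cup\dots\cup V_{k_t}=[d]$. Then, as $d\to\infty$,*
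$$t(d)=(1+o(1))\frac{\log d}{\log\frac1{1-\alpha}} .$$

### 4.2. Recognizing the One-Latent-Component Structure

Consider two variables with $m\ge2$ latent confounders and distinct positive slopes $\theta_i$:
$$X_1=\sum_{i=1}^mL_i+N_1,\qquad X_2=\sum_{i=1}^m\theta_iL_i+N_2 .\tag{3}$$
A One-Latent-Component structure has the same form with one confounder and a nonzero slope.

**Corollary 4.3.** *If $\alpha>1/m$ and the sources in (3) are $\alpha$-light, then for infinitely many $k$, no One-Latent-Component structure has the tensor $\mathcal C^{(k)}$.*

*If $\alpha\le1/m$, there are non-Gaussian $\alpha$-light sources such that, for every $k\ge3$, some One-Latent-Component structure has both the same covariance and the same $\mathcal C^{(k)}$ as (3).*

In the second case, the apparent confounder changes with $k$. A user who tries one order at a time finds an exact one-confounder fit every time.

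## 5. Discussion

Our results concern population cumulants. They do not bound the first common order, and no bound in terms of $d$ and $\boldsymbol\alpha$ is possible, since Gauss–Hermite quadrature gives bounded laws matching any finite number of Gaussian moments. We make no claim about sample complexity.

The counterexamples are not generic, so they do not contradict generic identifiability theorems. Nor do they contradict the One-Latent-Component condition of Cai et al. (2023), which uses an independence test and hence the full distribution. They show that genericity cannot be replaced by non-Gaussianity and a free choice of order. By Theorem 3.5(2), stacking all orders from $k$ to a fixed multiple of $k$ does not remove the difficulty. Treating one latent component at a time avoids it, provided that the order may change from one component to the next.

## 6. Conclusion

We determined when non-Gaussian sources must be visible together in a cumulant tensor. For $\alpha$-light sources, the guaranteed number is exactly $\lceil\alpha d\rceil$, and a convex-hull condition decides which groups can be kept apart. This gives sharp tail thresholds for identifying the mixing matrix from one tensor and for recognizing the One-Latent-Component structure. A remaining problem is to bound the first common order under quantitative assumptions on the tails and on the distance from Gaussianity.

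## Appendix A. Proofs

Besides textbook analysis, we use three classical results (see Linnik & Ostrovskii, 1977).

- **Cramér's theorem.** If a sum of two independent variables is Gaussian, then both are Gaussian.
- **Ostrovskii's theorem.** If $M_S=e^K$ with $K$ entire and $\log^+\max_{|z|=r}|K(z)|=o(r)$, then $S$ is Gaussian.
- **The strip property.** If $M_S$ is finite near $0$ and extends analytically to $|z|<R$, then its defining integral converges on $|\operatorname{Re}z|<R$.

Throughout, $S'$ is an independent copy of $S$. The positive constants $c,C$ may change from line to line and may depend on the law being studied or constructed.

**Lemma A.1.** *$S$ is $\alpha$-light if and only if, for every $\rho>1/\alpha$, we have $\log\mathbb Ee^{r|S|}\le\exp(r^\rho)$ for all large $r$.*

*Proof.* Given the bound, Markov's inequality with $r=(\log x)^{1/\rho}$ gives $\mathbb P(|S|>x)\le\exp(x-x(\log x)^{1/\rho})$. Conversely, take $1/\rho<\beta<\alpha$ and $x_0=\exp((2r)^{1/\beta})$. For large $r$, the tail is at most $e^{-2rx}$ beyond $x_0$. Hence $\mathbb Ee^{r|S|}\le e^{rx_0}+1$. ∎

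In particular, rescaling preserves $\alpha$-lightness.

### A.1. Proof of Theorem 2.2

Fix a source $S$, and let $M(z)=M_S(z)M_S(-z)$ be the transform of $S-S'$. If $M_S$ is entire, then $M$ has a zero. Otherwise, $S$ and hence $S-S'$ lack some exponential moment, so $M$ has a pole by the strip property.

Let $R$ be the least modulus of a zero or pole of $M$. By the strip property, the only possible poles on $|z|=R$ are $\pm R$. Let $h\ge0$ be their total multiplicity. List the zeros on that circle, with multiplicity, as $R/\zeta_1,\dots,R/\zeta_s$. Since $M\ge1$ on $(-R,R)$, no $\zeta_l$ equals $\pm1$.

The function
$$\log M(z)-\sum_l\log(1-\zeta_lz/R)+\frac h2\log(1-z^2/R^2)$$
is analytic in a disc of radius greater than $R$. So, for even $k\to\infty$,
$$\frac{2R^k\kappa_k(S)}{(k-1)!}=f(k)+o(1),\qquad f(k)=h-\sum_{l=1}^s\zeta_l^k .$$
If $M_S$ is entire, then $f(0)=-s\ne0$. In general, if $f(0)=0$, then $h=s\ge1$ and $\operatorname{Re}f(2)=\sum_l(1-\operatorname{Re}\zeta_l^2)>0$.

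Let $Z$ be the set of all the $\zeta_l$ for all sources. For $\eta>0$, put
$$w(k)=\mathbf 1_{\{k\text{ even}\}}\prod_{\zeta\in Z}\max\big(0,\,1-|\zeta^k-1|/\eta\big).\tag{4}$$
The sequence $((-1)^k,(\zeta^k)_{\zeta\in Z})$ is equidistributed in the compact group it generates. On this group, $w$ is given by a continuous nonnegative function that equals $1$ at the identity. Thus $w$ is a weight.

If $w(k)>0$, then $|f(k+j)-f(j)|\le s\eta$ for $j=0,2$. Choose $\eta$ small. At every large $k$ with $w(k)>0$, each source with $f(0)\ne0$ is visible at $k$, and each other source is visible at $k+2$. ∎

### A.2. Proof of Theorem 3.2

Write $M_S(z)M_S(-z)=e^{K(z)}$, where $K(z)=\sum_n c_nz^n$ is entire and even, with $K(0)=0$. For even $n$, we have $c_n=2\kappa_n(S)/n!$. The function $K$ is positive and increasing on $(0,\infty)$, and
$$\operatorname{Re}K(x+iy)\le K(x).$$
Fix $\rho>1/\alpha$ and put $\gamma=\rho/(\rho+1)<1$. By Lemma A.1, $K(r)\le\exp(C(1+r)^\rho)$.

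As in Wiman–Valiron theory, let $\ell(r)=\max_n\log(|c_n|r^n)$, and let $n(r)$ be the largest maximizing index. Then $n(r)$ is even and nondecreasing, and
$$\ell(r')-\ell(r)\ge n(r)\log(r'/r)\qquad(r,r'>0).\tag{5}$$
We show that $n(r)$ grows at least proportionally to $r$, and that for most $r$, most even coefficients near $n(r)$ are nonzero.

**Step 1: A bound in vertical strips.** Let $z=x+iy$ and $s\ge|x|+1$. The map $\tau=\tan(\pi z/4s)$ sends the strip $|\operatorname{Re}z|<s$ conformally onto the unit disc. It satisfies
$$1-|\tau|^2\ge\frac{\cos(\pi x/2s)}{\cosh(\pi y/2s)}\ge s^{-1}e^{-\pi|y|/2s}.$$
Since $\operatorname{Re}K\le K(s)$ in the strip, the Borel–Carathéodory inequality gives
$$|K(z)|\le \frac{4K(s)}{1-|\tau|^2}\le4sK(s)e^{\pi|y|/2s}.$$
Taking $s=\max(|x|+1,|y|^{1/(\rho+1)})$ yields
$$\log|K(z)|\le\log K(|x|+1)+C(1+|z|)^\gamma.\tag{6}$$

By Cauchy's estimate, $\ell(r)=O(r^\rho)$. For every positive integer $q$, we also have $\sum_n|c_n|r^n\le qe^{\ell(r)}+2^{1-q}e^{\ell(2r)}$. Taking $q=\lceil2\ell(2r)\rceil$ gives
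$$\log\max_{|z|=r}|K(z)|\le\ell(r)+O(\log r).\tag{7}$$
Combining (6) and (7), we obtain
$$\log|K(z)|\le\ell(|x|+1)+C(1+|z|)^\gamma.\tag{8}$$

**Step 2: Growth of $n(r)$.** Fix $\gamma<\gamma'<1$. For $x\ge0$, define
$$H(x)=\sup_y\log\big|K(x+iy)\exp(-(1+x+iy)^{\gamma'})\big|.$$
In the right half-plane, $\operatorname{Re}(1+z)^{\gamma'}\ge c(1+|z|)^{\gamma'}$. So (8) gives $H(x)\le\ell(x+1)+C$, and $H$ is convex by the three-lines theorem. Cauchy's estimate and (6) give $\ell(r)\le\log K(r+1)+o(r)$. Therefore
$$H(r-1)-C\le\ell(r)\le H(r+1)+o(r).\tag{9}$$

If $H$ were nonincreasing, then (7), (9) and Ostrovskii's theorem would make $S-S'$ Gaussian, contrary to Cramér's theorem. Hence the right derivative $H'$ is eventually at least some $c>0$.

For fixed $\sigma>1$, (5), (9) and convexity now give
$$(1-\sigma^{-1}-o(1))\,rH'(r/\sigma+1)\le n(r)\log\sigma\le(\sigma-1+o(1))\,rH'(\sigma r+1).$$
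Thus $n(r)\ge cr$ for large $r$, while (5) gives $n(r)\le Cr^\rho$. For $\lambda\ge\sigma^2$, apply the lower bound at $\lambda r$ and the upper bound at $r$. Since $H'$ is nondecreasing, $\liminf n(\lambda r)/n(r)\ge\lambda/\sigma$. Letting $\sigma\downarrow1$ proves
$$\liminf_{r\to\infty}\frac{n(\lambda r)}{n(r)}\ge\lambda\qquad\text{for every }\lambda>1.\tag{10}$$

**Step 3: Few zero coefficients near $n(r)$.** Fix a small $\epsilon>0$, and put
$$r_j=e^{\epsilon j},\qquad n_j=n(r_j),\qquad I_j=(n_j,(1+\epsilon)n_j].$$
By (10), the intervals $I_j$ are disjoint from some point on. Call $j\ge9$ *good* if $n_{j-8}\ge n_j/2$.

For a large good $j$, consider the entire function
$$G(\xi)=\frac1\pi\int_{-\pi/2}^{\pi/2}K(r_je^{i\phi})\,e^{-i(n_j+\xi)\phi}\,d\phi .$$
Since $K$ is even, $G(n-n_j)=c_nr_j^n$ for every even $n\ge0$. In particular, $\log|G(0)|=\ell(r_j)$.

Let $\delta=\arccos e^{-9\epsilon}\le\sqrt{18\epsilon}$, and let $|\xi|\le2\epsilon n_j$. We bound the integrand in two ranges.

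- For $|\phi|\le\delta$, (7) bounds the logarithm of its modulus by $\ell(r_j)+2\epsilon\delta n_j+o(n_j)$.
- For $\delta\le|\phi|\le\pi/2$, we have $r_j\cos\phi+1\le r_{j-8}$. By (8), (5) and goodness, the logarithm is at most
$$\ell(r_{j-8})+\pi\epsilon n_j+o(n_j)\le\ell(r_j)-(4-\pi)\epsilon n_j+o(n_j).$$

By Jensen's formula, $G$ has at most $(2\epsilon\delta+o(1))n_j/\log2\le13\epsilon^{3/2}n_j$ zeros in $|\xi|\le\epsilon n_j$. This bounds the number of even $k\in I_j$ with $c_k=0$. Since $w$ has mean $\bar w$,
$$\sum_{k\in I_j,\ c_k\ne0}\frac{w(k)}k\ge\frac{\epsilon}{1+\epsilon}\big(\bar w-13\sqrt\epsilon-o(1)\big).\tag{11}$$

**Step 4: Summation.** Let $J$ be the last index with $(1+\epsilon)n_J\le N$. From $n_j\le Ce^{\rho\epsilon j}$, we get $J\ge(\log N)/(\rho\epsilon)-O(1)$. Also,
$$\sum_{j=9}^J\log(n_j/n_{j-8})\le8\log N,$$
so at most $12\log N+O(1)$ indices $j\le J$ are not good. Summing (11) over the good ones gives
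$$\liminf_{N\to\infty}\frac1{\log N}\sum_{k\le N,\ c_k\ne0}\frac{w(k)}k\ge\Big(\frac1\rho-12\epsilon\Big)\frac{\bar w-13\sqrt\epsilon}{1+\epsilon}.$$
By partial summation, $\sum_{k\le N}w(k)/k\sim\bar w\log N$. Let $\epsilon\downarrow0$ and then $\rho\downarrow1/\alpha$. ∎

### A.3. Proof of Theorem 3.3

We first need an estimate for polynomials.

**Lemma A.2.** *There is an absolute constant $C_0$ with the following property. Let $r,x>0$, and let $P$ be a real polynomial of degree at most $rx/4$ with $|P(t)|\le e^{r|t|}$ on $[-x,x]$. Then $|P|\le e^{3rx/2}$ on $[-3x,3x]$, and*
$$\log|P(z)|\le C_0\,rR\log(ex/R)\qquad(|z|\le R\le x).$$

*Proof.* For real $|t|\ge x$, Chebyshev's growth bound gives $|P(t)|\le e^{rx}(2|t|/x)^{rx/4}$. The first claim follows, since $\log6<2$.

Together with the hypothesis, this also gives $\log|P(t)|\le2rx\log(1+|t|/x)$ for all real $t$. Put $v=R/x\le1$. The Poisson inequality in a half-plane yields
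$$\log|P(z)|\le\frac{2rx}\pi\int_{\mathbb R}\frac{\log(1+v+v|t|)}{1+t^2}\,dt .$$
Bound the numerator by $v(1+|t|)$ for $|t|\le1/v$, and by $\log(3v|t|)$ elsewhere. The integral is then at most an absolute constant times $v\log(e/v)$. ∎

**Step 1: Parameters.** Choose $C_1\ge10$ with $24C_0(2+\log C_1)/C_1\le1/10$. Put $x_1=10$ and, for $j\ge2$,
$$g_j=\frac{a_j}{b_{j-1}},\qquad u_j=C_1g_j\log(eg_j),\qquad x_j=u_jx_{j-1}.$$
Let $r_j=4a_j/x_j$. Note that $x_j\ge10x_{j-1}$.

The density hypothesis at $N=a_j$ gives $\sum_{l=2}^j\log g_l\le(1-\alpha+o(1))\log a_j$. Since $g_j\to\infty$, we have $\log u_j\sim\log g_j$, and so $x_j\le a_j^{1-\alpha+o(1)}$. Consequently,
$$b_{j-1}\ge a_j^{\alpha-o(1)},\qquad r_j\ge a_j^{\alpha-o(1)},\qquad x_j\le r_j^{1/\alpha-1+o(1)}.\tag{12}$$

Deleting finitely many initial intervals and restarting from $x_1=10$ only increases the remaining $r_j$. We may therefore assume that $r_j\ge10$ for all $j$, and that $e^{b_{j-1}/2}\ge4a_j^4$ for all $j\ge2$. In particular, $x_j\le a_j$.

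**Step 2: Cancelling moments.** Let $p_j$ be the uniform measure on $\{2x_j\le|t|\le3x_j\}$ with total mass $e^{-2r_jx_j}$. We construct symmetric signed measures $q_j$ on $[-x_j,x_j]$ by induction, with
$$\int e^{r_j|t|}\,d|q_j|\le x_j^{-4}.\tag{13}$$
Put $\nu_j=\sum_{l\le j}(p_l+q_l)$, with $\nu_0=0$ and $b_0=0$. Then $\nu_j$ is supported in $[-3x_j,3x_j]$ and has total variation at most $1$.

For a real polynomial $P$ of degree at most $a_j$, let $P^>$ be the sum of its terms of degree greater than $b_{j-1}$. Define
$$\Lambda(P)=-\int P\,dp_j-\int P^>\,d\nu_{j-1}.$$
Suppose $|P(t)|\le e^{r_j|t|}$ on $[-x_j,x_j]$. By Lemma A.2, the first integral has modulus at most $e^{-r_jx_j/2}\le x_j^{-4}/2$.

For $j\ge2$, the same lemma gives, on the circle $|z|=6x_{j-1}$,
$$\log|P(z)|\le6C_0r_jx_{j-1}\log(eu_j)=24C_0b_{j-1}\frac{g_j\log(eu_j)}{u_j}\le\frac{b_{j-1}}{10}.$$
By Cauchy's estimate, on the support of $\nu_{j-1}$ we have
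$$|P^>|\le2^{1-b_{j-1}}e^{b_{j-1}/10}\le2e^{-b_{j-1}/2}\le x_j^{-4}/2 .$$
Thus $|\Lambda(P)|\le x_j^{-4}$. The Hahn–Banach and Riesz theorems give a measure $q_j$ that represents $\Lambda$ and satisfies (13). Since $\Lambda$ vanishes on odd polynomials, we may symmetrize $q_j$.

By construction, $p_j+q_j$ has zero moments of all orders $k\le b_{j-1}$, and $\nu_j$ has zero moments of all orders $b_{j-1}<k\le a_j$. Since $r_j\to\infty$, the series $\nu=\sum_j(p_j+q_j)$ converges in total variation with every weight $e^{r|t|}$. Therefore
$$K(z)=\frac{z^2}2+\int(e^{zt}-1)\,d\nu(t)$$
is entire and even, and $K^{(k)}(0)=0$ for every $k\ge3$ outside $U$. We will show that $e^{TK}$ is a moment generating function when $T$ is large.

**Step 3: Estimates on vertical lines.** For $r\ge0$, put
$$\Phi(r)=\max_je^{(3r-2r_j)x_j},\qquad B(r)=\int(t^2+|t|^3)e^{r|t|}\,d|\nu|.$$
The term $j=1$ shows that $\Phi(r)\ge ce^{30r}$.

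By (13), the $q_j$ contribute at most $\max(1,\Phi(r))$ to $B(r)$. Each $p_j$ contributes at most $36x_j^3e^{(3r-2r_j)x_j}$. These terms have a bounded sum over the $j$ with $r_j\ge3r$. For the other $j$, (12) and the geometric growth of $x_j$ bound $\sum x_j^3$ by a polynomial in $r$. Hence
$$B(r)\le Ce^r\Phi(r).\tag{14}$$

Now define
$$\psi_r(y)=K(r+iy)-K(r)-iyK'(r)=-\frac{y^2}2+\int(e^{iyt}-1-iyt)e^{rt}\,d\nu(t).$$
Let $D_j$ and $Q_j$ be the integrals of $(1-\cos yt)e^{rt}$ against $p_j$ and $|q_j|$, respectively. The average of $1-\cos yt$ over any interval of length $h$ is at least
$$1-\Big|\frac{\sin(hy/2)}{hy/2}\Big|\ge\frac{\min(1,h^2y^2)}{25}.$$
Using the interval $[2x_j,3x_j]$ for $D_j$, and (13) for $Q_j$, we get
$$D_j\ge\tfrac1{50}e^{2(r-r_j)x_j}\min(1,x_j^2y^2),$$
$$Q_j\le2x_j^{-4}\max\big(1,e^{(r-r_j)x_j}\big)\min(1,x_j^2y^2).$$
If $r_j\le r$, then $Q_j\le D_j/2$. The remaining $Q_j$ sum to at most $2y^2\sum_jx_j^{-2}\le y^2/4$. Thus
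$$-\operatorname{Re}\psi_r(y)\ge\frac{y^2}4+\frac12\sum_jD_j .$$

Let $j$ attain the maximum in $\Phi(r)$. Then $x_j\le Ce^r$. Indeed, this follows from (12) if $r_j<3r$, and from $c\le\Phi(r)\le e^{-r_jx_j}$ otherwise. Using only the interval $[3x_j-1,3x_j]$ gives
$$D_j\ge\frac{e^{-r}\Phi(r)}{50x_j}\min(1,y^2).$$

Put $W=W(r)=C_2e^{2r}$ with $C_2$ large, and write $\Phi=\Phi(r)$. The preceding bounds, Taylor's formula and (14) give, for all $r\ge0$ and real $y$,
$$-\operatorname{Re}\psi_r(y)\ge\frac{y^2}4+\frac\Phi W\min(1,y^2),\qquad|\psi_r(y)|\le W\Phi y^2,\qquad|\operatorname{Im}\psi_r(y)|\le W\Phi|y|^3.\tag{15}$$

**Step 4: Positivity.** Let $T\ge1$. The function $y\mapsto e^{TK(iy)}$ is real, even and Schwartz, because $K(iy)+y^2/2$ and all its derivatives are bounded. Its inverse Fourier transform
$$f(x)=\frac1{2\pi}\int e^{TK(iy)-ixy}\,dy$$
is therefore real, even and Schwartz, with integral $1$.

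Letting $y\to0$ in (15) gives $K''(r)\ge1/2+2\Phi/W$. So each $x\ge0$ equals $TK'(r)$ for some $r\ge0$. The decay in (15) allows us to shift the contour, which gives
$$f(x)=\frac{e^{TK(r)-rx}}{2\pi}\int e^{T\psi_r(y)}\,dy .$$
The last integral is real. By (15) and $\cos u\ge1-|u|$, it is at least
$$\int e^{-TW\Phi y^2}dy-TW\Phi\int|y|^3\Big(e^{-T\Phi y^2/W}+e^{-T\Phi/W}e^{-y^2/4}\Big)dy .$$
Since $\int|y|^3e^{-uy^2}dy=u^{-2}$ and $e^{-u}\le u^{-2}$ for $u>0$, this is at least
$$(TW\Phi)^{-1/2}-\frac{17W^3}{T\Phi}.$$
This quantity is positive if $T\Phi>289W^7$. As $\Phi\ge ce^{30r}$ and $W^7=C_2^7e^{14r}$, a single large $T$ works for all $r\ge0$. Thus $f$ is a positive probability density. By the strip property, its moment generating function is $e^{TK}$.

**Step 5: Tails.** The law is not Gaussian, because $K''(r)\to\infty$. Only indices with $r_j<3r/2$ give a positive exponent in $\Phi(r)$, so (12) gives $\log\Phi(r)\le r^{1/\alpha+o(1)}$. Also, $K(r)\le r^2(1+B(r))$. By (14) and Lemma A.1, the law is $\alpha$-light. Rescaling gives unit variance. ∎

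### A.4. Proof of Theorem 3.5

*Part 1.* Suppose the convex-hull condition fails. By separation, there is $\mathbf u\in\mathbb R^d$ with
$$\mathbf u\cdot\boldsymbol\alpha>\max_{F\in\mathcal F}\mathbf u\cdot\mathbf 1_F .$$
Replace the negative entries of $\mathbf u$ by zero. The left side does not decrease. The right side is unchanged, because $\mathcal F$ is closed under taking subsets.

Let $w$ be the weight (4) built from the sources whose transforms have zeros. If there are none, it is the indicator of the even integers. By Section A.1, these sources are visible at every large $k$ with $w(k)>0$. Theorem 3.2 applies to the other sources with the same $w$. Hence $\liminf_N\mathbb P_N^w(i\in V_k)\ge\alpha_i$ for every $i$, and
$$\liminf_{N\to\infty}\mathbb E_N^w[\mathbf u\cdot\mathbf 1_{V_k}]\ge\mathbf u\cdot\boldsymbol\alpha>\max_{F\in\mathcal F}\mathbf u\cdot\mathbf 1_F .$$
It follows that $\liminf_N\mathbb P_N^w(V_k\notin\mathcal F)>0$. Since $w\le1$, this proves Part 1.

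*Part 2.* Write $\boldsymbol\alpha=\sum_F\pi_F\mathbf 1_F$ as a convex combination. We divide the half-line of values of $\log k$ in rounds $t=1,2,\dots$. In round $t$, for each $F$ with $\pi_F>0$, lay down an empty gap of length $\sqrt t+\log\lambda$, followed by a segment of length $\pi_Ft$ labelled $F$.

Let $U_i$ be the image under the exponential map of the segments whose labels contain $i$. After $t$ rounds, the total length is $t^2/2+O(t^{3/2})$, and these segments have total length $\alpha_it^2/2+O(t)$. Round $t$ itself has length $O(t)$. So $U_i$ has logarithmic density $\alpha_i$, and its gap ratios tend to infinity.

Theorem 3.3 gives an $\alpha_i$-light source $S_i$ that is visible only at orders in $U_i$. Each interval $[\log k,\log(\lambda k)]$ meets at most one segment. All sources visible between $k$ and $\lambda k$ therefore belong to a single label $F\in\mathcal F$. ∎

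### A.5. Proof of Corollary 4.1

For the family of sets of size at most $s$, the convex hull is $\{\boldsymbol\alpha\in[0,1]^d:\sum_i\alpha_i\le s\}$. Theorem 3.5 with $s=\lceil\alpha d\rceil-1$ and with $s=\lceil\alpha d\rceil$ gives Part 1. With $s=d-1$, it gives Part 3, and it gives infinitely many common orders in Part 2.

Take a common order $k\ge2d-1$. The $k$-th tensor powers of at most $2d$ pairwise non-collinear vectors are linearly independent, because a product of $k$ linear forms can be chosen to vanish at all of them except any prescribed one. So every symmetric decomposition of $\mathcal C^{(k)}$ with at most $d$ terms coincides with (2). ∎

### A.6. Proof of Corollary 4.2

Apply Corollary 4.1(1) repeatedly to the sources not yet seen. After $t$ orders, at most $(1-\alpha)^td$ remain. This gives the upper bound.

For the lower bound, fix $0<\eta<1$, and put
$$t=\Big\lfloor(1-\eta)\frac{\log d}{\log\frac1{1-\alpha}}\Big\rfloor,\qquad n=t^2 .$$
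Give each $i\in[d]$ an independent uniformly random subset of $[n]$ of size $\lceil\alpha n\rceil$. Let $F_l$ consist of those $i$ whose subset contains $l$.

For large $d$, a fixed set of $t$ labels misses the subset of $i$ with probability at least $(1-\alpha-1/t)^t\ge cd^{\eta-1}$. So the probability that some $t$ of the $F_l$ cover $[d]$ is at most $n^t\exp(-cd^\eta)$, which tends to zero.

Fix an outcome with no such cover, and let $\mathcal F$ consist of all subsets of the $F_l$. Every coordinate of $n^{-1}\sum_l\mathbf 1_{F_l}$ equals $\lceil\alpha n\rceil/n\ge\alpha$. Since $\emptyset\in\mathcal F$, the vector $(\alpha,\dots,\alpha)$ satisfies the convex-hull condition. Theorem 3.5 now gives sources that need more than $t$ orders. ∎

### A.7. Proof of Corollary 4.3

For $1\le l\le k-1$, the joint cumulant of $k-l$ copies of $X_1$ and $l$ copies of $X_2$ is $\sum_i\kappa_k(L_i)\theta_i^l$. In a One-Latent-Component structure, it has the form $a\theta^l$. If $k\ge m+2$, the Vandermonde determinant shows that these sequences can agree only when at most one $L_i$ is visible. For $\alpha>1/m$, Corollary 4.1(1) gives infinitely many orders at which at least two are visible.

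For $\alpha\le1/m$, choose the $L_i$ so that at most one is visible at each order. Let each of $N_1,N_2$ be a centered uniform variable plus an independent Gaussian of large variance.

Fix $k\ge3$, and choose $i$ so that no $L_j$ with $j\ne i$ is visible at order $k$. Put $\mathbf A_j=(1,\theta_j)^\top$ and $v=\theta_i^{-1}\sum_{j\ne i}\theta_j\operatorname{Var}(L_j)>0$. Then
$$\sum_{j\ne i}\operatorname{Var}(L_j)\mathbf A_j\mathbf A_j^\top=v\,\mathbf A_i\mathbf A_i^\top+\operatorname{diag}(\delta_1,\delta_2)$$
for some real $\delta_1,\delta_2$.

Delete the $L_j$ with $j\ne i$, add an independent $N(0,v)$ variable to $L_i$, and change the Gaussian variances in $N_1,N_2$ by $\delta_1,\delta_2$. There are only $m$ choices of $i$, so these variances stay positive if they were initially large enough. The result is a One-Latent-Component structure with non-Gaussian sources, the same covariance and the same $\mathcal C^{(k)}$. ∎
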